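\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[A Poisson kernel approach for the unitary Dyson Brownian motion]{A short proof of the convergence of the unitary Dyson Brownian motion through the Poisson kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\T{\mathbb T}
\newcommand\E{\mathbb E}
\newcommand\cM{\mathcal M}
\newcommand\mesT{\mathcal P(\mathbb T)}
\newcommand\eps{\varepsilon}
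\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
In this paper we give a short proof of a theorem of Bertucci and Pesce on the unitary Dyson Brownian motion. If the initial spectral measures converge almost surely, then almost surely the upper limit of the counting functions of the particles is the unique viscosity solution of the primitive Dyson equation on the circle. First we recall why the Fourier coefficients of the spectral measure converge. Then we observe that the Poisson regularizations of the limit are exact smooth solutions. Used as barriers, they give the viscosity inequalities, the uniqueness and the convergence. The counting functions are normalized to converge at time zero and to be constant along each particle. Finally, we show that the original statement, which bases them at the origin at all times, needs this correction, and we identify the limit under that convention too.
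\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

In this paper we are concerned with the large $N$ limit of the system of $N$ repelling Brownian particles on the circle introduced by Dyson \cite{Dyson}. C\'epa and L\'epingle \cite{CL} proved that its empirical measure converges. Bertucci and Pesce \cite{BP} characterized the limit through its primitive, following the treatment of the real line in \cite{BDLL}. Their main result \cite[Theorem 4.8]{BP} assumes only that the initial empirical measures converge almost surely. It states that the upper limit of the distribution functions is almost surely the unique viscosity solution of $\partial_tF+\partial_\theta F\,A_0[F]=0$, where $A_0$ is a multiple of the half Laplacian. This notion of solution is studied further in \cite{Pesce}.

The proof in \cite{BP} is the only one we know of. It rests on two comparison principles, one for the equation, obtained by doubling the variables, and one for the particles. To each test function it attaches auxiliary particle systems, whose singular interactions are then estimated near the contact point. Our proof needs none of these steps. We first obtain a candidate limit $F$ from the Fourier coefficients of the empirical measure. The main point is then a three-line computation (Lemma \ref{lem:exact}): \emph{the convolution of $F$ with a Poisson kernel is a classical solution of the same nonlinear equation}. Since $F$ is monotone, small translates of these classical solutions enclose it from above and from below. So $F$ is a viscosity solution by stability. Any other solution lies between the same barriers, by the definition of a viscosity solution, and so do the distribution functions of the particles in the limit.

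One point of the statement has to be corrected. In \cite{BP} the distribution function is based at the origin at every time, so that it jumps by a constant whenever a particle crosses the origin. With that convention the statement is false in general (Remark \ref{rem:counter}). We use the counting function, which is constant along each particle, as the argument of \cite{BP} requires. We choose its additive constant so that it converges at time zero. The two conventions differ by a function of time only. Theorem \ref{th:conv} is the corrected statement, with no additional assumption on the initial measure, and Corollary \ref{cor:based} gives the limit under the original convention.

Most of our ingredients are known. The triangular system for the Fourier coefficients is classical \cite{Biane1,CL}. So is its generating function form, a complex Burgers equation; see \cite{Biane2} on the circle, \cite{CC,GGL} on the line, and \cite{Offret} for a recent extension to an exclusion process. Lemma \ref{lem:exact} is a differential form of a fact from free probability: free and classical convolution with a Poisson kernel coincide \cite[Proposition 2.1]{HU}. The stability argument is that of Barles and Perthame \cite{BaPe}, in the nonlocal form of \cite{BI}. Our contribution is to use the Poisson regularizations as barriers, which we have not seen done for this problem. This relies on the algebra of the cotangent, and we make no claim about the more general drifts that motivate \cite{BDLL,BP}.

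The proof occupies Sections \ref{se:model} to \ref{se:conv}. Apart from the existence of the particle system, which is part of the setting of the theorem, it uses no result from the works above. Section \ref{se:prop}, on the distribution functions based at the origin, is not needed for it.

\section{The Dyson model: from particles to Fourier coefficients}\label{se:model}

\subsection{The model}
For each $N\ge1$ we consider real valued continuous processes $\lambda^0,\dots,\lambda^{N-1}$ such that
\begin{equation}\label{eq:sde}
d\lambda^j_t=\frac1N\sum_{l\ne j}\cot\Big(\frac{\lambda^j_t-\lambda^l_t}{2}\Big)dt+\frac{2}{\sqrt N}\,dB^j_t ,
\qquad \lambda_0^0<\dots<\lambda_0^{N-1}<\lambda^0_0+2\pi ,
\end{equation}
where the $B^j$ are independent Brownian motions. This system has a unique strong solution for all times, and almost surely the particles never meet modulo $2\pi$ (see \cite{CL} and \cite[Theorem 2.3]{BP}). The initial positions may be random, and measurable at time zero. All the systems are defined on one probability space, and they may be coupled in any way.

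\subsection{Notation}
Let $\T=\R/2\pi\Z$ and $\R^+=[0,\infty)$. For a probability measure $\mu\in\mesT$ we set $m_k(\mu)=\int_\T e^{-ik\theta}\mu(d\theta)$. We write
\[
\mu_N(t)=\frac1N\sum_{j}\delta_{\lambda^j_t}\in\mesT,\qquad m_k^N(t)=m_k(\mu_N(t)).
\]

Let $\cM$ be the set of non decreasing, right continuous functions $V:\R\to\R$ such that $V(\theta+2\pi)=V(\theta)+1$. An element of $\cM$ is determined by its derivative $dV\in\mesT$ and by the number
\[
\langle V\rangle=\frac1{2\pi}\int_0^{2\pi}\Big(V(\theta)-\frac{\theta}{2\pi}\Big)d\theta ,
\]
and these two data can be prescribed freely. The distribution function of $\mu$ \emph{based at the origin} is the function $F_\mu\in\cM$ with $dF_\mu=\mu$ and $F_\mu(0^-)=0$. Thus $F_\mu(\theta)=\mu([0,\theta])$ for $0\le\theta<2\pi$.

The \emph{counting function} of the particles is
\begin{equation}\label{eq:FN}
F_N(t,\theta)=c_N+\frac1N\sum_{j}\Big\lfloor\frac{\theta-\lambda^j_t}{2\pi}\Big\rfloor ,
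\end{equation}
where $c_N$ does not depend on time. We have $F_N(t,\cdot)\in\cM$ and $dF_N(t,\cdot)=\mu_N(t)$, and $F_N(t,\lambda_t^j)$ is constant in time. When $\mu_N(0)$ converges weakly to $\mu_0$, we choose the constants $c_N$ in any way such that
\begin{equation}\label{eq:norm}
\langle F_N(0,\cdot)\rangle\longrightarrow\langle F_{\mu_0}\rangle .
\end{equation}
This is always possible. If $\mu_0(\{0\})=0$, the choice $F_N(0,\cdot)=F_{\mu_N(0)}$ is admissible, because $F_{\mu_N(0)}\to F_{\mu_0}$ almost everywhere and boundedly on $[0,2\pi]$.

\subsection{Limit of the Fourier coefficients}
The limit dynamics is
\begin{equation}\label{eq:mom}
m_0=1,\qquad \dot m_k=-k\sum_{p=1}^k m_p\,m_{k-p}\quad(k\ge1).
\end{equation}
The $k$-th equation is linear in $m_k$ once $m_1,\dots,m_{k-1}$ are known. Hence \eqref{eq:mom} has a unique global solution for any initial data.

\begin{lemma}\label{lem:fourier}
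Assume that $\mu_N(0)\to\mu_0$ weakly, almost surely, and let $(m_k)$ solve \eqref{eq:mom} with $m_k(0)=m_k(\mu_0)$. Then almost surely
\[
m_k^N(t)\longrightarrow m_k(t)\ \text{ for all }k\ge 1,\qquad \langle F_N(t,\cdot)\rangle-\langle F_N(0,\cdot)\rangle\longrightarrow0,
\]
locally uniformly in $t\ge0$, and for every $t$ the $m_k(t)$ are the Fourier coefficients of a measure $\mu_t\in\mesT$.
\end{lemma}

\begin{proof}
Let $\zeta_j=e^{-i\lambda^j}$, so that $\cot((\lambda^j-\lambda^l)/2)=-i(\zeta_j+\zeta_l)/(\zeta_j-\zeta_l)$. We apply It\^o's formula to $m_k^N=\frac1N\sum_j\zeta_j^k$. Symmetrizing in $(j,l)$, then adding and subtracting the terms $j=l$, we find that the interaction contributes the drift
\begin{align*}
-\frac{k}{N^2}\sum_{j\ne l}\zeta_j^k\,\frac{\zeta_j+\zeta_l}{\zeta_j-\zeta_l}
&=-\frac{k}{2N^2}\sum_{j\ne l}(\zeta_j+\zeta_l)\sum_{p=0}^{k-1}\zeta_j^p\zeta_l^{k-1-p}\\
&=-k\sum_{p=1}^km_p^Nm_{k-p}^N+\frac{k^2}{N}m_k^N .
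\end{align*}
The second order term is $-2k^2m_k^N/N$. Therefore
\begin{equation}\label{eq:ito}
dm_k^N=-k\sum_{p=1}^km_p^Nm_{k-p}^N\,dt-\frac{k^2}{N}m_k^N\,dt+dM_k^N,\qquad
M_k^N(t)=-\frac{2ik}{N^{3/2}}\sum_j\int_0^t\zeta_j^k\,dB^j .
\end{equation}
Since the cotangent is odd, the interactions cancel in $\sum_j\lambda^j$, and \eqref{eq:FN} gives
\[
\langle F_N(t,\cdot)\rangle-\langle F_N(0,\cdot)\rangle=-\frac1{2\pi N}\sum_j(\lambda^j_t-\lambda^j_0)=-\frac{1}{\pi N^{3/2}}\sum_jB^j_t=:M_0^N(t).
\]
By Doob's inequality, $\E\sup_{t\le T}|M_k^N(t)|^2\le C_kT/N^2$ for every $k\ge0$. This is summable in $N$. So almost surely $M_k^N\to0$ locally uniformly, for all $k\ge0$.

We now argue by induction on $k\ge1$, using $|m_p^N|\le1$. If $m_p^N\to m_p$ uniformly on $[0,T]$ for $p<k$, then \eqref{eq:mom} and \eqref{eq:ito} give
\[
|m_k^N-m_k|(t)\le k\int_0^t|m_k^N-m_k|(s)\,ds+o(1)
\]
uniformly on $[0,T]$, and Gronwall's lemma concludes. Finally, $\mesT$ is compact, and we take for $\mu_t$ any limit point of $(\mu_N(t))_N$.
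\end{proof}

\section{Study of the primitive equation through the Poisson kernel}\label{se:pde}

\subsection{Viscosity solutions}
For a function $f(t,\theta)$ and $0<\delta\le\pi$, we set $D_zf(t,\theta)=2f(t,\theta)-f(t,\theta+z)-f(t,\theta-z)$ and
\[
I_{1,\delta}[f]=\int_{|z|\le\delta}\frac{D_zf\;dz}{4\sin^2(z/2)},\qquad
I_{2,\delta}[f]=\int_{\delta<|z|\le\pi}\frac{D_zf\;dz}{4\sin^2(z/2)},\qquad A_0=I_{1,\delta}+I_{2,\delta}.
\]
The operator $A_0$ vanishes on affine functions, and for $k\ge1$
\begin{equation}\label{eq:symbol}
A_0[e^{ik\theta}]=e^{ik\theta}\int_{-\pi}^{\pi}\frac{\sin^2(kz/2)}{\sin^2(z/2)}\,dz=2\pi k\,e^{ik\theta},
\end{equation}
because the integrand is $|\sum_{p=0}^{k-1}e^{ipz}|^2$. The primitive Dyson equation is
\begin{equation}\label{eq:prim}
\partial_tU+\partial_\theta U\,A_0[U]=0\quad\text{in }(0,\infty)\times\R .
\end{equation}
A \emph{test function} is a function $\phi\in C^1(\R^+\times\R)$ such that $\partial_\theta\phi$ is Lipschitz and $\phi(t,\theta+2\pi)-\phi(t,\theta)$ is constant. We write $U_*$ for the lower semicontinuous envelope of $U$ on $\R^+\times\R$.

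\begin{definition}\label{def:visc}
Let $U:\R^+\times\R\to\R$ be non decreasing in $\theta$, with $U(t,\theta+2\pi)=U(t,\theta)+1$.
\begin{itemize}
\item $U$ is a subsolution of \eqref{eq:prim} if it is upper semicontinuous and
\begin{equation}\label{eq:sub}
\partial_t\phi+(\partial_\theta\phi)_+\big(I_{1,\delta}[\phi]+I_{2,\delta}[U]\big)\le0\quad\text{at }p_0
\end{equation}
whenever $p_0\in(0,\infty)\times\R$, $0<\delta\le\pi$, and $\phi$ is a test function such that $U-\phi$ attains its maximum over the ball $B(p_0,\delta)$ at $p_0$.
\item Supersolutions are defined in the same way, with lower semicontinuity, minima and the reverse inequality.
\item $U$ is a viscosity solution with initial data $F_0\in\cM$ if $U$ is a subsolution, $U_*$ is a supersolution, and $F_0(\theta^-)\le U_*(0,\theta)\le U(0,\theta)\le F_0(\theta)$ for all $\theta$.
\end{itemize}
\end{definition}

\begin{remark}
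Inequality \eqref{eq:sub} is the formulation of \cite[Proposition 3.5]{BP}, which is the one checked in the proof of their theorem. In \cite[Definition 3.3]{BP} the bracket is replaced by $A_0[\phi]$. The extremum must then be taken globally in $\theta$, since otherwise a change of $\phi$ far from $p_0$ gives $A_0[\phi](p_0)$ any value. Our results hold for this formulation too. Indeed, \eqref{eq:sub} implies it because $I_{2,\delta}[U]\ge I_{2,\delta}[\phi]$ at such a maximum, and our proof of uniqueness uses only global extrema.

The initial condition is that of \cite[Definition 3.3]{BP}. It forces the increment over a period to be $1$, and it implies $U(0,\cdot)=F_0$ almost everywhere. The latter identity alone could not give uniqueness, as one may subtract a positive constant from $U$ for $t>0$.
\end{remark}

\subsection{Smooth barriers}
Let $P_r(z)=\sum_{k\in\Z}r^{|k|}e^{ikz}>0$ be the Poisson kernel. For each $\eps\in(0,1)$ we fix $r=r(\eps)\in(0,1)$ such that $\frac1{2\pi}\int_{\eps<|z|\le\pi}P_r(z)\,dz\le\eps$. For $V\in\cM$ we define three smooth elements of $\cM$:
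\[
V_\eps(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}V(\theta-z)P_r(z)\,dz,\qquad V_\eps^\pm(\theta)=V_\eps(\theta\pm\eps)\pm\eps .
\]
The periodic function $V-\theta/2\pi$ has mean $\langle V\rangle$, and its Fourier coefficient of order $k\neq0$ is $m_k(dV)/(2\pi ik)$. As $P_r$ is even, it follows that
\begin{equation}\label{eq:series}
V_\eps(\theta)=\frac\theta{2\pi}+\langle V\rangle+\frac1\pi\im\sum_{k\ge1}\frac{m_k(dV)}{k}\,r^ke^{ik\theta}.
\end{equation}
Moreover, $V(\theta-z)$ lies in $[V(\theta-\eps),V(\theta+\eps)]$ if $|z|\le\eps$, and within distance $1$ of this interval if $|z|\le\pi$. Hence $V(\theta-\eps)-\eps\le V_\eps(\theta)\le V(\theta+\eps)+\eps$, that is,
\begin{equation}\label{eq:sandwich}
V(\theta-2\eps)-2\eps\le V^-_\eps(\theta)\le V(\theta)\le V^+_\eps(\theta)\le V(\theta+2\eps)+2\eps .
\end{equation}

In the rest of this section, $(\mu_t)_{t\ge0}$ is a family in $\mesT$ whose Fourier coefficients $m_k(t)$ solve \eqref{eq:mom}, and $F_0\in\cM$ satisfies $dF_0=\mu_0$. We define $F$ by
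\begin{equation}\label{eq:F}
F(t,\cdot)\in\cM,\qquad dF(t,\cdot)=\mu_t,\qquad\langle F(t,\cdot)\rangle=\langle F_0\rangle ,
\end{equation}
and we regularize it in the variable $\theta$ only. The following lemma is the key to the paper.

\begin{lemma}\label{lem:exact}
For every $\eps\in(0,1)$, the functions $F_\eps$, $F_\eps^+$ and $F_\eps^-$ are test functions and classical solutions of \eqref{eq:prim}.
\end{lemma}

\begin{proof}
We have $|m_k|\le1$, and so $|\dot m_k|\le k^2$. Thus the series \eqref{eq:series} for $F_\eps$ can be differentiated term by term, once in $t$ and any number of times in $\theta$, with bounded derivatives. In particular $F_\eps$ is a test function. Let $w=re^{i\theta}$ and $g=\sum_{k\ge1}m_k(t)w^k$. By \eqref{eq:series} and \eqref{eq:symbol},
\[
\partial_\theta F_\eps=\frac{1+2\re g}{2\pi},\qquad A_0[F_\eps]=2\im g .
\]
By \eqref{eq:mom}, $\sum_{k\ge1}\dot m_kw^k/k=-(g+g^2)$. Therefore
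\[
\partial_tF_\eps=-\frac1\pi\im(g+g^2)=-\frac1\pi(1+2\re g)\im g=-\partial_\theta F_\eps\,A_0[F_\eps].
\]
The equation is invariant under translations in $\theta$ and addition of constants, so $F_\eps^\pm$ solve it too.
\end{proof}

By \eqref{eq:sandwich} and right continuity, $F=\inf_\eps F_\eps^+$, so $F$ is upper semicontinuous. Likewise, since $F_\eps^-$ is continuous, $F(t,\theta^-)=\sup_\eps F^-_\eps(t,\theta)$. This function is lower semicontinuous, so it is equal to $F_*$. We record that
\begin{equation}\label{eq:env}
F(t,\theta)=\inf_\eps F_\eps^+(t,\theta),\qquad F_*(t,\theta)=F(t,\theta^-)=\sup_\eps F_\eps^-(t,\theta).
\end{equation}
The outer inequalities in \eqref{eq:sandwich} also show that, if $p_\eps\to p$ in $\R^+\times\R$ as $\eps\to0$, then
\begin{equation}\label{eq:relaxed}
\limsup_{\eps\to0}F_\eps^+(p_\eps)\le F(p),\qquad\liminf_{\eps\to0}F_\eps^-(p_\eps)\ge F_*(p).
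\end{equation}

\subsection{Existence and uniqueness of the viscosity solution}

\begin{proposition}\label{prop:visc}
The function $F$ defined by \eqref{eq:F} is the unique viscosity solution of \eqref{eq:prim} with initial data $F_0$.
\end{proposition}

\begin{proof}
\emph{$F$ is a solution.} The semicontinuity and the initial condition follow from \eqref{eq:env}. Let $\phi$, $\delta$ and $p_0=(t_0,\theta_0)$ be as in Definition \ref{def:visc}. After adding a constant to $\phi$, we have $F\le\phi$ on $B(p_0,\delta)$, with equality at $p_0$. Fix $0<\rho<\frac12\min(\delta,t_0)$, let $\psi(p)=\phi(p)+|p-p_0|^2$, and let $p_\eps$ maximize $F_\eps^+-\psi$ on $\overline B(p_0,2\rho)$.

Since $F_\eps^+(p_0)\ge F(p_0)=\psi(p_0)$, we have $F_\eps^+(p_\eps)\ge\psi(p_\eps)$. By \eqref{eq:relaxed}, every limit point $p$ of $p_\eps$ satisfies $\psi(p)\le F(p)\le\phi(p)$, so that $p=p_0$. Hence $p_\eps\to p_0$ and $F_\eps^+(p_\eps)\to F(p_0)$. For small $\eps$, at the point $p_\eps$, we then have $\nabla\psi=\nabla F^+_\eps$ and $D_z\psi\le D_zF_\eps^+$ for $|z|\le\rho$. As $\partial_\theta F_\eps^+\ge0$, Lemma \ref{lem:exact} gives
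\[
\partial_t\psi+(\partial_\theta\psi)_+\big(I_{1,\rho}[\psi]+I_{2,\rho}[F_\eps^+]\big)\le0\quad\text{at }p_\eps .
\]
We let $\eps\to0$. The function $I_{1,\rho}[\psi]$ is continuous by dominated convergence, since $|D_z\psi|\le Cz^2$. For $|z|\le\pi$ we have $|D_zF_\eps^+|\le1$, and $\liminf D_zF_\eps^+(p_\eps)\ge D_zF(p_0)$ by \eqref{eq:relaxed}. So Fatou's lemma yields
\[
\partial_t\phi+(\partial_\theta\phi)_+\big(I_{1,\rho}[\psi]+I_{2,\rho}[F]\big)\le0\quad\text{at }p_0 .
\]
At $p_0$ we have $I_{1,\rho}[\psi]=I_{1,\rho}[\phi]+O(\rho)$, and $D_zF\ge D_z\phi$ for $|z|<\delta$. The last bracket is therefore at least $I_{1,\delta}[\phi]+I_{2,\delta}[F]-C\rho$. Letting $\rho\to0$ proves \eqref{eq:sub}. The same argument with $F_*$, $F_\eps^-$ and $\psi=\phi-|p-p_0|^2$, and all inequalities of comparison reversed, shows that $F_*$ is a supersolution.

\smallskip
\emph{Uniqueness.} Let $U$ be a viscosity solution with initial data $F_0$. The function $U-F_\eps^+$ is upper semicontinuous, periodic in $\theta$, and non positive at $t=0$. In particular it is bounded above on bounded time intervals. Suppose that it is positive at some point $(t_1,\theta_1)$. Choose $h\in C^1(\R^+)$ with $h\ge0$, $h'>0$ and $h(t_1)<(U-F_\eps^+)(t_1,\theta_1)$, growing so fast that $\sup_\theta(U-F_\eps^+)(t,\theta)-h(t)\to-\infty$ as $t\to\infty$.

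Then $\phi=F_\eps^++h$ is a test function, and $U-\phi$ has a positive global maximum at some $p_0=(t_0,\theta_0)$. Necessarily $t_0>0$. At $p_0$ we have $I_{2,\delta}[U]\ge I_{2,\delta}[\phi]$, so \eqref{eq:sub} and Lemma \ref{lem:exact} give
\[
0\ge h'(t_0)+\big(\partial_tF_\eps^++\partial_\theta F_\eps^+\,A_0[F_\eps^+]\big)(p_0)=h'(t_0)>0 ,
\]
a contradiction. Hence $U\le F_\eps^+$. In the same way, $F_\eps^-(0,\theta)\le F_0(\theta^-)\le U_*(0,\theta)$, and the test function $F^-_\eps-h$ gives $U_*\ge F_\eps^-$. By \eqref{eq:env}, $F(t,\theta^-)\le U(t,\theta)\le F(t,\theta)$ everywhere. Finally $U(t,\cdot)$ is non decreasing and upper semicontinuous, hence right continuous, and so $U=F$.
\end{proof}

\section{Convergence of the counting function}\label{se:conv}

As in \cite{BP}, we consider the upper limit
\[
F^*(t,\theta)=\sup\Big\{\limsup_{N\to\infty}F_N(t_N,\theta_N)\ :\ 0\le t_N\le t,\ t_N\to t,\ \theta_N\to\theta\Big\}.
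\]
The proof will show that the restriction $t_N\le t$ plays no role. We can now prove the main result.

\begin{theorem}[Convergence of the particles]\label{th:conv}
Assume that $\mu_N(0)$ converges weakly to $\mu_0\in\mesT$, almost surely. Let $F_N$ be the counting function \eqref{eq:FN}, normalized by \eqref{eq:norm}. Then almost surely $F^*$ is the unique viscosity solution of \eqref{eq:prim} with initial data $F_{\mu_0}$, and $F^*(0,\cdot)=F_{\mu_0}$. Moreover, on the same event, whenever $(t_N,\theta_N)\to(t,\theta)$ in $\R^+\times\R$,
\begin{equation}\label{eq:conv}
F^*(t,\theta^-)\le\liminf_NF_N(t_N,\theta_N)\le\limsup_NF_N(t_N,\theta_N)\le F^*(t,\theta).
\end{equation}
\end{theorem}

\begin{proof}
We work on the event given by Lemma \ref{lem:fourier}, and define $F$ by \eqref{eq:F} with $F_0=F_{\mu_0}$. By Proposition \ref{prop:visc}, it suffices to prove \eqref{eq:conv} with $F$ in place of $F^*$, and that $F^*=F$.

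Fix $\eps$. By \eqref{eq:series},
\[
\big|(F_N)_\eps^\pm-F_\eps^\pm\big|(t,\theta)\le\big|\langle F_N(t,\cdot)\rangle-\langle F_0\rangle\big|+\frac1\pi\sum_{k\ge1}\frac{r^k}{k}\,|m_k^N(t)-m_k(t)| .
\]
The right hand side tends to $0$ locally uniformly in $t$, by Lemma \ref{lem:fourier}, \eqref{eq:norm} and $|m_k^N-m_k|\le2$. Since $(F_N)_\eps^-\le F_N\le(F_N)_\eps^+$ and $F_\eps^\pm$ are continuous, we get
\[
F_\eps^-(t,\theta)\le\liminf_NF_N(t_N,\theta_N)\le\limsup_NF_N(t_N,\theta_N)\le F_\eps^+(t,\theta).
\]
By \eqref{eq:env}, this proves \eqref{eq:conv} for $F$. In particular $F^*\le F$. Conversely, for any $t_N\to t$ and any fixed $\eta>0$, the lower bound gives $\liminf_NF_N(t_N,\theta+\eta)\ge F(t,\theta)$. Taking $\theta_N=\theta+\eta_N$ with $\eta_N\to0$ slowly enough, we obtain $F^*\ge F$.
\end{proof}

\section{Properties of the limit and the choice of the origin}\label{se:prop}

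We keep the assumptions of Theorem \ref{th:conv} and write $F=F^*$. Our aim is to find the limit of the functions $F_{\mu_N(t)}$ used in \cite{BP}.

\subsection{Continuity at positive times}
A bound on the density is proved in \cite[Section 5.2]{BP} by a maximum principle. For completeness we derive one by the classical method of characteristics, which underlies the description of the density in \cite{Biane2,Zhong}.

\begin{lemma}\label{lem:lip}
For $t>0$, the function $F(t,\cdot)$ is Lipschitz with constant $(1+\sqrt{2/t})/2\pi$.
\end{lemma}

\begin{proof}
For $|w|<1$ let $G(t,w)=1+2\sum_{k\ge1}m_k(t)w^k$. Its real part is the Poisson integral of $\mu_t$, so $0<\re G\le(1+|w|)/(1-|w|)$. By \eqref{eq:mom}, $\partial_tG+wG\,\partial_wG=0$. Along a solution of $\gamma'(s)=\gamma(s)G(s,\gamma(s))$, the function $G$ is thus constant and $|\gamma|$ is non decreasing. So the solution with $\gamma(t)=w$ exists on $[0,t]$, and $\gamma(0)=we^{-tG(t,w)}$. With $a=\re G(t,w)=\re G(0,\gamma(0))$, we get
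\[
a\le\frac{1+e^{-ta}}{1-e^{-ta}}\le1+\frac2{ta},
\]
whence $a\le1+\sqrt{2/t}$. Since $2\pi\,\partial_\theta F_\eps(t,\theta)=\re G(t,re^{i\theta})$ and $F_\eps^+\to F$ pointwise, the result follows.
\end{proof}

\subsection{Distribution functions based at the origin}

\begin{corollary}\label{cor:based}
Under the assumptions of Theorem \ref{th:conv}, almost surely and locally uniformly on $(0,\infty)\times\R$,
\[
F_N(t,\theta)\longrightarrow F(t,\theta),\qquad F_{\mu_N(t)}(\theta)\longrightarrow F(t,\theta)-F(t,0).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:lip} and \eqref{eq:env}, $F=F_*$ for $t>0$. So $F$ is continuous there, and \eqref{eq:conv} gives the first limit. The second follows from $F_{\mu_N(t)}(\theta)=F_N(t,\theta)-F_N(t,0^-)$ and $F_N(t,-1/N)\le F_N(t,0^-)\le F_N(t,0)$.
\end{proof}

\begin{remark}\label{rem:counter}
The term $F(t,0)$ cannot be dropped. Let $\mu_0$ have density $(2+\sin\theta)/4\pi$, so that $\langle F_{\mu_0}\rangle=1/4\pi$. Here $F=F_*$ also at $t=0$. Hence the limit $\widetilde F(t,\theta)=F(t,\theta)-F(t,0)$ is continuous on $\R^+\times\R$, with initial value $F_{\mu_0}$. If it were a viscosity solution, uniqueness would give $F(t,0)=0$ for all $t$.

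However, \eqref{eq:mom} shows by induction that $m_k(t)\to0$ as $t\to\infty$ for every $k\ge1$. By \eqref{eq:series} and \eqref{eq:sandwich}, $F(t,0)\to\langle F_{\mu_0}\rangle\ne0$. So $\widetilde F$ is not a viscosity solution of \eqref{eq:prim}. This is why Theorem \ref{th:conv} is stated for the counting function.
\end{remark}

\end{document}
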